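\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\T}{\mathcal T}

\begin{document}

\title{The Exact Cost of Latent Factors in Large Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ observations of $p$ variables driven by pervasive latent factors, with $n=o(p^2\log p)$. Suppose each row of the idiosyncratic covariance matrix has at most $m=p^{\gamma}$ nonzero entries, where $\gamma>1/2$ and $m\le n^{1/2-c}$. We show that the minimax spectral-norm error for this matrix is asymptotically equal to
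$$
\frac{m}{\sqrt{\kappa(\gamma)\,n\log(m^2/p)}},
$$
where $\kappa$ is an explicit function that falls from $4/\pi$ to $1$. With observed factors the error is $O(\sqrt{p/n})$. Latent factors therefore cost a power of $p$, and they do so even when the loadings are known. The rate $m\sqrt{\log p/n}$, previously stated to be minimax, is too large by a factor $\log p$, and no choice of the soft threshold removes this loss. The optimal estimator is self-normalized, allows sub-Gaussian data and does not use $m$. The results extend to $\ell_q$ sparsity, and the boundary $\gamma=1/2$ is sharp.
\end{abstract}

\section{Introduction}

A common view in the literature on large factor models is that pervasive factors can be estimated so well that they may be treated as observed. This paper determines when that view fails for covariance estimation, and by how much. The model is
$$
y_{ji}=\lambda_j'f_i+u_{ji},\quad i\le n,\ j\le p,
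$$
or $Y=\Lambda F'+U$, with a fixed number $K\ge1$ of factors. We observe $Y$ and wish to estimate the covariance matrix $\Sigma_u=(\sigma_{jl})$ of $u_i=(u_{1i},\dots,u_{pi})'$.

The standard estimator is due to \cite{POET}. Let $\widehat P$ be the projection onto the first $K$ eigenvectors of $YY'$, and put
$$
\widehat U=(I-\widehat P)Y,\qquad \widehat S=\frac1n\widehat U\widehat U',\qquad \widehat v_{jl}=\frac1n\sum_{i=1}^n\widehat u_{ji}^2\widehat u_{li}^2 .
$$
Let $\widehat\Sigma(t)$ be obtained by soft-thresholding each off-diagonal entry of $\widehat S$ at $t\sqrt{\widehat v_{jl}/n}$. \cite{Liao} proposed the plug-in value $t=c_0\Phi^{-1}(1-\alpha/(2p^2))$, which is related to the threshold of \cite{CaiLiu}. When the rows of $\Sigma_u$ lie in an $\ell_q$ ball of size $m$, he stated the rate $m(\log p/n)^{(1-q)/2}$ and described it as minimax. His condition $n=o(p^2\log p)$ replaced the earlier $n=o(p\log p)$.

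The lower bound behind this description is that of \cite{CaiZhou}. It concerns data without factors and assumes $p\ge n^\beta$ for some $\beta>1$. So it does not cover the newly opened range, in which $n>p$. We study that range over the following class.

\begin{assum}\label{a1}
Fix $q\in[0,1)$ and $M\ge3K$, and let $0^0=0$. The class $\mathcal P$ consists of the models such that:\\
(i) $(f_i,u_i)$ are i.i.d., $Ee^{a'f_i+b'u_i}\le e^{M(|a|^2+|b|^2)/2}$ for all $a,b$, $Ef_if_i'=I$ and $Eu_if_i'=0$;\\
(ii) $\max_j|\lambda_j|\le M$ and $\Lambda'\Lambda\succeq(p/M)I$;\\
(iii) $\max_j\sum_l|\sigma_{jl}|\le M$ and $\max_j\sum_{l\ne j}|\sigma_{jl}|^q\le m$;\\
(iv) $v_{jl}=Eu_{ji}^2u_{li}^2$ satisfies $1/M\le v_{jl}\le1+M\sigma_{jl}^2$ for $j\ne l$.
\end{assum}

The number one in (iv) fixes the scale. A row can hold $s=mn^{q/2}$ entries of size $n^{-1/2}$, and we call $s$ the effective sparsity.

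\begin{assum}\label{a2}
As $p\to\infty$, $\log s/\log p\to\gamma\in(0,1)$, $n=o(p^2\log p)$, and $s\le n^{1/2-c}$ for some $c>0$.
\end{assum}

The last condition says that the thresholding rate tends to zero polynomially. With the constants $C_q$ and $\kappa(\gamma)$ of Section \ref{s2}, where $C_0=1$, define
$$
\mathcal R=C_q\,m\,\big\{\kappa(\gamma)\,n\log(s^2/p)\big\}^{-(1-q)/2}.
$$

\begin{thm}\label{main}
Suppose Assumption \ref{a2} holds with $\gamma>1/2$, and let $\epsilon\in(0,1)$.

(a) $\inf_{\widehat\Sigma}\sup_{\mathcal P}P(\|\widehat\Sigma-\Sigma_u\|\ge(1-\epsilon)\mathcal R)\to1$. This remains true if the data are Gaussian and $\Lambda$ is known.

(b) The estimator of Section \ref{s44}, which uses only $K$, $q$ and a sufficiently small mesh $\delta$, satisfies $\sup_{\mathcal P}P(\|\widehat\Sigma-\Sigma_u\|>(1+\epsilon)\mathcal R)\to0$.

(c) There are Gaussian models in $\mathcal P$ under which, with probability tending to one,
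$$
\inf_{t\ge0}\|\widehat\Sigma(t)-\Sigma_u\|\ge(1-\epsilon)\,m\,\{\log(n/s^2)/n\}^{(1-q)/2}.
$$

(d) If $F$ is observed, the error $O_P(\sqrt{p/n})$ is attainable uniformly over $\mathcal P$.
\end{thm}

By (a) and (d), not observing the factors multiplies the error by at least $p^{\gamma-1/2-o(1)}$. By (b) and (c), soft-thresholding misses the minimax rate by a factor of order $(\log p)^{1-q}$, whether $t$ comes from a formula, from cross-validation or from an oracle. The case $\gamma>1/2$ occurs even for constant $m$, namely when $n=p^\nu$ with $1/q<\nu\le2$. For $\gamma<1/2$, Corollary \ref{sparse} shows that the rate in \cite{Liao} cannot be improved, even with observed factors.

The mechanism is as follows. The factors add to each row of the sample covariance matrix a random combination of the columns of $\Lambda$, with entries of order $n^{-1/2}$. This hides the joint effect of many small covariances. That effect must then be recovered from the asymmetry of the entries around an unknown center, which is a deconvolution problem.

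Later work on this model, such as \cite{FanLiao} and \cite{FYZ}, gives upper bounds for thresholding with weaker factors. The lower bounds of \cite{ANW} include a term for the non-identifiability of the two components. That effect is absent in (a), because $\Sigma_u$ is identified once $\Lambda$ is known. Changes of behavior at sparsity $\sqrt p$ appear in \cite{DM} and \cite{CCT}. The closest scalar problem is the estimation of an unknown null distribution, for which Fourier methods give logarithmic gains in the rate \citep{CaiJin,KG}. We also borrow the row-by-row testing scheme of \cite{CaiZhou}, the duality between nearly unbiased rules and least favorable priors \citep{CaiLow,PW}, and the selection method of \cite{Lepski}.

Throughout, $L=\log p$, and $Z$ is standard normal with density $\phi$. We write $\|A\|$ for the spectral norm, $\|A\|_{\max}$ for the largest absolute entry, $\|A\|_\infty$ for the largest absolute row sum, and $\circ$ for the entrywise product. An event holds with high probability (w.h.p.) if it fails with probability $O(p^{-D})$ for any fixed $D$, where constants may depend on $D$. We write $X\prec a$ if $|X|\le p^\epsilon a$ w.h.p.\ for every $\epsilon>0$, uniformly over $\mathcal P$ and all indices.

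\section{The Constant}\label{s2}

The first constant is of Bernstein type:
\begin{equation}\label{Cq}
1/C_q=\sup\big\{|\Psi'(0)|:\ \Psi\text{ entire},\ |\Psi(\xi)|\le|\xi|^qe^{|\im\xi|}\text{ for all }\xi\ne0\big\}.
\end{equation}
The sine function and Cauchy's estimate give $1/e\le C_q\le1$, and Bernstein's inequality gives $C_0=1$. By Montel's theorem and symmetrization, the supremum is attained by an odd $\Psi$ that is real on $\mathbb R$ and has $\Psi'(0)>0$.

For the second constant, let $0<r\le1$ and consider the linear system, indexed by $j,k\ge0$,
\begin{equation}\label{sys}
A_j=\frac{2r^{2j+1}}{\pi}\sum_{k\ge0}\frac{B_k}{2j+2k+1},\qquad
B_k=1\{k=0\}+\frac{r^{2k}}{\pi}\sum_{j\ge0}\frac{A_j}{2j+2k+1}.
\end{equation}
By Hilbert's inequality the matrix $(1/(2j+2k+1))$ has norm at most $\pi/2$ on $\ell^2$. So the Neumann series gives a unique $\ell^2$ solution. It is positive, continuous in $r$ as an element of $\ell^2$, and has $B_0\le2$. For $r<1$ it decays geometrically. Put $A=\sum A_j$, $B=\sum B_k$ and
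\begin{equation}\label{par}
\gamma=\frac{B^2}{B^2+A^2/2},\qquad \omega(\gamma)=\frac{B_0}{\sqrt{B^2+A^2/2}},\qquad \kappa(\gamma)=\frac{\omega(\gamma)^2}{2\gamma-1}.
\end{equation}
These formulas solve an obstacle problem. For $z=x+\ii y$, let
$$
\psi_\gamma(z)=\frac{y^2}{2}+\min\Big\{\frac{x^2}{2}+\gamma-\frac12,\ \frac\gamma2\Big\}.
$$
The two branches will represent the noise from the zero entries and from the nonzero entries of a row.

\begin{prop}\label{obst}
As $r$ ranges over $(0,1)$, (\ref{par}) defines a continuous nondecreasing function $\omega$ on $(1/2,1)$. The function $\kappa$ is nonincreasing, with limits $4/\pi$ at $1/2$ and $1$ at $1$. For each $\gamma\in(1/2,1)$ there is a locally Lipschitz subharmonic function $h$ on $\mathbb C$, even in $x$ and in $y$, such that:\\
(i) $0\le h\le\psi_\gamma$, $h=0$ on $\mathbb R$, and $|\nabla h|\le C(1+|z|)$.\\
(ii) Near zero, $h=|\im H|$, where $H$ is holomorphic, odd, real on $\mathbb R$, and $H'(0)=\omega(\gamma)$.\\
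(iii) Let $v$ be subharmonic in the upper half-plane and upper semicontinuous on its closure. If $v\le\psi_\gamma$, and $v\le0$ on $[-R,R]$ with $R\ge2$, then $v\le h+Cy/R$ for $|z|\le1$.
\end{prop}

\begin{proof}
\emph{Step 1: a conformal map.} Fix $r<1$. Let $\alpha(t)=\sum A_j(rt)^{-2j-1}$ and $\beta(t)=\sum B_kt^{2k}$. For $\im\xi>0$, define
$$
X_1(\xi)=\frac1\pi\int_{-1}^1\frac{\beta(t)}{\xi-t}dt,\qquad
X_2(\xi)=1+\frac1{2\pi}\int_{|t|>1/r}\frac{\alpha(t)}{t-\xi}dt,\qquad z=X_1+\ii X_2 .
$$
Expanding the kernels shows that (\ref{sys}) says $X_1=\alpha$ for real $|t|>1$ and $X_2=\beta$ for real $|t|<1/r$. On the real line we also have $\im X_1=-\beta1\{|t|<1\}$ and $\im X_2=\frac12\alpha1\{|t|>1/r\}$. Hence the boundary values of $z=x+\ii y$ are as follows.
\begin{itemize}
\item On $(-1,1)$, $z$ is real and passes from $-\infty$ to $\infty$, and $X_2>0$.
\item On $(1,1/r)$, $x$ decreases from $\infty$ to $A$, while $y=X_2$ increases from $B$ to $\infty$. We call this curve and its mirror image the outer arcs.
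\item On $|t|>1/r$, traversed through $\infty$, $x=\alpha/2$ decreases from $A/2$ to $-A/2$, and $X_2=y+\ii x$. This central arc passes through $z(\infty)=\ii$.
\end{itemize}
The only singularities are logarithmic. Near $\xi=\pm1$ we have $\pm x\to\infty$ with $y$ bounded. Near $\xi=\pm1/r$ we have $y\to\infty$ with $x$ bounded.

The three arcs form a graph $y=c(x)$, where we set $c=\infty$ for $A/2\le|x|\le A$. The boundary curve has winding number $1$ where $0<y<c(x)$, $-1$ where $c(x)<y<0$, and $0$ elsewhere. The argument principle excludes the second case. With the open mapping theorem, it shows that $z$ maps the half-plane conformally onto $\Omega=\{0<y<c(x)\}$. By symmetry the imaginary axis is mapped onto the segment $(0,\ii)$.

\emph{Step 2: the function $h$.} On $\Omega$, put $H=\int_0^zX_2\,dz$ and $h=\im H$, so that $\nabla h=(\im X_2,\re X_2)$. Then $h=0$ on $\mathbb R$, $H$ extends across $\mathbb R$ by reflection, and $H'(0)=B_0$. The boundary values give, for some constants $a$ and $b$,
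\begin{equation}\label{arcs}
h=y^2/2+b\ \text{ on the outer arcs},\qquad h=|z|^2/2+a\ \text{ on the central arc}.
\end{equation}
As $x\to\infty$ in $\Omega$, $X_2\to B$ and so $h-By\to0$. This gives $b=B^2/2$. As $y\to\infty$ with $x>0$, $h_x=\re X_1-x=A-x+o(1)$. Integrating from the central arc to the outer arc gives $b-a-A^2/8=A^2/8$. Hence $a=B^2/2-A^2/4$.

Extend $h$ above the arcs by (\ref{arcs}), and then evenly in $y$. It is $C^1$ across the arcs, and $h_y$ jumps upward across $\mathbb R$. So $h$ is subharmonic. At each point at least one of $X_1,X_2$ is bounded by a constant, which gives $|\nabla h|\le C(1+|z|)$.

On $\Omega\cap\{x>0\}$, the harmonic functions $\im X_2$ and $x-\im X_2$ are bounded below and have nonnegative boundary values. So $0\le h_x\le x$ for $x\ge0$. Letting $x\to\infty$ gives $h\le y^2/2+b$. On the segment $(0,\ii)$ we have $h_y-y=-\im X_1>0$, so $h(\ii y)-y^2/2$ increases from $0$ to
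\begin{equation}\label{aint}
a=\int_0^1(X_2-y)\,dy>0 .
\end{equation}
Integrating $h_x$ from the imaginary axis now gives $0\le h\le|z|^2/2+a$.

Replace $h(z)$ by $h(\sqrt Dz)/D$, where $D=B^2+A^2/2$, and rescale $H$ and $\Omega$ accordingly. Since $a/D=\gamma-1/2$ and $b/D=\gamma/2$, this proves (i) and (ii) for the $\gamma$ in (\ref{par}).

\emph{Step 3: comparison.} The function $\psi_\gamma-h$ is bounded on $\Omega$. Indeed, $y$ is bounded in the horizontal ends, and in the vertical ends we can integrate $h_x$ over a bounded segment reaching an outer arc. Thus $v-h$ is bounded above on $\Omega$. It is nonpositive on the arcs and on $[-R,R]$, and at most $\gamma/2$ on the rest of $\mathbb R$. By the maximum principle it is at most the harmonic measure of $\mathbb R\setminus[-R,R]$ in the half-plane, which is $O(y/R)$ for $|z|\le1$. Above the arcs, $h=\psi_\gamma$. This proves (iii).

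\emph{Step 4: dependence on $\gamma$.} As $r\to0$, $\gamma\to1$ and $\omega\to1$. As $r\to1$, $A\to\infty$, while (\ref{aint}) gives $a\le B_0\le2$. Hence $\gamma\to1/2$, and every $\gamma\in(1/2,1)$ occurs.

By (iii) with $R\to\infty$, $\omega$ is the largest normal slope at zero among subharmonic minorants of $\psi_\gamma$ that vanish on $\mathbb R$. So it depends only on $\gamma$ and is nondecreasing. Its continuity follows from continuity in $r$ and compactness. By scaling, $\kappa$ is a nondecreasing function of $b/a=\gamma/(2\gamma-1)$, so it is nonincreasing in $\gamma$.

Finally, $\kappa=B_0^2/(2a)$. At $r=1$ the boundary relations of Step 1 are solved by $z=\sqrt2\sinh\vartheta$ and $X_2=\sqrt2\cosh\vartheta$, where $\vartheta=\frac12\operatorname{artanh}\xi$. The coefficients are $O(k^{-3/4})$, so this is the $\ell^2$ solution. As $r\uparrow1$, $X_2$ and the monotone function $y$ converge along the imaginary axis. Hence $B_0^2\to2$ and, by (\ref{aint}), $a\to\int_0^1(\sqrt{2-y^2}-y)dy=\pi/4$.
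\end{proof}

For $\theta\in(1/2,1)$, we write
$$
\Gamma_\theta=C_q^{-1}\{\omega(\theta)^2L\}^{(1-q)/2},\qquad\text{so that}\qquad \sqrt n\,\mathcal R=(1+o(1))\,s/\Gamma_\gamma .
$$

\section{What the Factors Hide}

We first construct a sparse variable with mean close to $\tau$ which, after centering and adding noise, can hardly be told from its negative.

\begin{lem}\label{prior}
Let $1/2<\gamma<\theta<1$ and $\tau=p^{\gamma-1+o(1)}$. There is a random variable $\mu$ with $|\mu|\le2L^3$, $E\mu=(1+o(1))\tau$ and $E|\mu|^q\le(1+o(1))\tau\Gamma_\theta$, such that
\begin{equation}\label{hell}
\text{the laws of }\pm(\mu-\tau)+Z\text{ have squared Hellinger distance }o(1/p).
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: a Bernstein inequality.} Let $w=\phi+p^{\theta-1}$. For a real odd $\zeta\in L^2(w)$, let $g=\zeta*\phi$, which is entire. We claim that, for some $\Gamma'=(1+o(1))\Gamma_\theta$ not depending on $\zeta$,
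\begin{equation}\label{bern}
|g'(0)|\le\Gamma'\max\Big\{\sup_{0<x\le L}\frac{|g(x)|}{x^q},\ 2p^{1/2-\theta}\|\zeta\|_{L^2(w)}\Big\}.
\end{equation}
Suppose the maximum equals one. The Cauchy--Schwarz inequality gives
$$
|g(\xi)|\le\|\zeta\|_{L^2(\phi)}e^{|\xi|^2/2},\qquad |g(\xi)|\le\|\zeta\|_{L^2}e^{(\im\xi)^2/2}.
$$
So $|g(\sqrt Lz)|\le\frac12e^{L\psi_\theta(z)}$. Hence $v(z)=L^{-1}\log|g(\sqrt Lz)/(\sqrt Lz)^q|$ is at most $\psi_\theta$, where for $|\sqrt Lz|\le1$ we use the Schwarz lemma. Also $v\le0$ on $[-\sqrt L,\sqrt L]$.

Write $\omega=\omega(\theta)$. By Proposition \ref{obst}(ii) and (iii), the functions $\Psi_p(\xi)=(\omega\sqrt L)^qg(\xi/(\omega\sqrt L))$ satisfy $|\Psi_p(\xi)|\le|\xi|^qe^{|\im\xi|+o(1)}$ locally uniformly. They form a normal family, and all limit points are admissible in (\ref{Cq}). This proves (\ref{bern}).

\emph{Step 2: duality.} The function $g(x)/x^q$ belongs to $C_0(0,L]$. By (\ref{bern}) and the Hahn--Banach and Riesz theorems, $g'(0)=\int g\,d\nu+\int\zeta\rho$ for a signed measure $\nu$ and an odd function $\rho$ with
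$$
\int|x|^qd|\nu|\le\Gamma',\qquad \int\rho^2/w\le4\Gamma'^2p^{1-2\theta}.
$$
Since $g$ is odd, we may reflect the negative part of $\nu$ and take $\nu$ to be a positive measure on $[-L,L]\setminus\{0\}$. As $\zeta$ is arbitrary,
\begin{equation}\label{dual}
\phi'(y)+\frac12\int\{\phi(y-x)-\phi(y+x)\}\,d\nu(x)=-\rho(y).
\end{equation}
Multiplying by $y$ and integrating gives $\int x\,d\nu=1-\int y\rho=1+o(1)$. For the last step, use Cauchy--Schwarz and $\theta>1/2$ on $|y|\le2L$, and the Gaussian decay of (\ref{dual}) elsewhere.

\emph{Step 3: a finite shift.} Let $\check\nu$ be the reflection of $\nu$. For $|t|\le1$, let $\xi_t$ be the sum of the points of a Poisson process with intensity $\tau\{(1+t)\nu+(1-t)\check\nu\}/2$. This is well defined because $\int|x|d\nu\le L\Gamma'$, and $Ee^{|\xi_t|/L}\le2$ for large $p$. Let $\Pi_t$ be the law of $\xi_t-t\tau$. Its characteristic function is
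$$
\exp\Big\{\tau\int(\cos ux-1)\,d\nu+\ii t\tau\Big(\int\sin ux\,d\nu-u\Big)\Big\}.
$$
Therefore (\ref{dual}) gives $\partial_t(\Pi_t*\phi)=-\tau\,\Pi_t*\rho$.

By Markov's inequality $\Pi_t(|x|>2)\le p^{\theta-1}$, so $\Pi_t*w\le p^{o(1)}w$. By Cauchy--Schwarz, $\int(\Pi_t*\rho)^2/(\Pi_t*w)\le\int\rho^2/w$. Integrating over $t$, we obtain
\begin{equation}\label{chi}
\int(\Pi_1*\phi-\Pi_{-1}*\phi)^2/w\le\tau^2p^{1-2\theta+o(1)}.
\end{equation}

Let $\mu$ be uniform on $[\tau-L^3,\tau+L^3]$ with probability $\tau L^{-4}$, and equal to $\xi_1$ otherwise. Both moment conditions hold, the second by subadditivity of $|x|^q$. The uniform parts cancel in the difference of the two densities in (\ref{hell}). On $|y|\le L^3$ both densities exceed $p^{\gamma-\theta-o(1)}w$, and outside this interval their difference has $L^1$ norm $O(e^{-cL^2})$. By (\ref{chi}), the squared Hellinger distance is at most $p^{-1-(\theta-\gamma)+o(1)}$. Finally, set $\mu$ to zero when $|\mu|>2L^3$. This changes all these quantities by $O(e^{-cL^2})$.
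\end{proof}

The next lemma shows that one latent factor conceals the shift $\tau$.

\begin{lem}\label{red}
Suppose Assumption \ref{a2} holds. Let $k=\lfloor p/2\rfloor$ and fix $\beta\in(0,1)$. Suppose $|\mu|\le2L^3$, $kE|\mu|^q\le\beta s$, $kE\mu=p^{\gamma+o(1)}$, and (\ref{hell}) holds for some $\tau\to0$. Then there is a prior on Gaussian models in $\mathcal P$, all with the same $\Lambda$, under which every estimator satisfies
$$
\sqrt n\,\|\widehat\Sigma-\Sigma_u\|\ge(\beta-o_P(1))\,kE\mu .
$$
If $\tau=0$, the same holds when $F$ is observed.
\end{lem}

\begin{proof}
Take disjoint index sets $J_0,J$ of size $k$. Let the first column of $\Lambda$ be $1_J$, and let the other columns be indicators of disjoint subsets of $J_0$, each of size at least $p/(3K)$. For $j\in J_0$ and $l\in J$, draw independent random signs $b_j$ and independent copies $\mu_{jl}$ of $\mu$. Put $\sigma_{jl}=\sigma_{lj}=\beta b_j\mu_{jl}/\sqrt n$, and let $\Sigma_u$ agree with the identity elsewhere.

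By Bernstein's inequality, w.h.p.\ every row and column of $(\mu_{jl})$ has $\sum|\mu_{jl}|^q\le s$, and every row sum is $(1+o(1))kE\mu$. Call this event $\mathcal G$. On $\mathcal G$ we have $\|\Sigma_u-I\|_\infty\le2L^3s/\sqrt n\to0$, so the Gaussian model belongs to $\mathcal P$. Off $\mathcal G$, use $\Sigma_u=I$.

Fix $j\in J_0$. Reveal the signs and the $\mu$'s of all other rows, and reveal and subtract factors $2,\dots,K$. Row $j$ of the data is then row $j$ of $U$, denoted by $U_j$. Let $\sigma$ be its vector of covariances with the other variables. Their covariance matrix is $\Xi=(\Sigma_u)_{-j,-j}+1_J1_J'$. Condition on $U_j$ and rotate $\mathbb R^n$. On $\mathcal G$, the remaining data become independent vectors, one with law $N(|U_j|\sigma,\Xi-\sigma\sigma')$ and $n-1$ with law $N(0,\Xi-\sigma\sigma')$. Replace these laws by
$$
N\big(\beta b_j(\mu_{j\cdot}-\tau1_J),\ \Xi\big)\qquad\text{and}\qquad N(0,\Xi).
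$$
We have $\Xi\succeq\beta^2I+1_J1_J'$, so $1_J'\Xi^{-1}1_J\le1$. Also $E(|U_j|-\sqrt n)^2\le C$ and $|\sigma|^2\le4L^6s/n$. The Kullback--Leibler cost of the replacement is therefore at most
$$
C(n|\sigma|^4+|\sigma|^2+\tau^2)\to0 .
$$

Define the new experiment off $\mathcal G$ by the same formulas, with $\Xi$ computed from the revealed rows and replaced by $I$ unless $\Xi\succeq\beta^2I$. The new experiment can be generated from the $k$ variables $b_j(\mu_{jl}-\tau)+Z_l$, $l\in J$, by scaling and adding independent noise. By (\ref{hell}), the laws under $b_j=1$ and $b_j=-1$ are at total variation distance $o(1)$. Thus, in the original experiment,
\begin{equation}\label{sign}
E\big|E(b_j\mid Y,\ (b_l)_{l\ne j})\big|=o(1)\quad\text{uniformly in }j .
\end{equation}
If $\tau=0$, we can also reveal the first factor and drop $1_J1_J'$ from this argument.

Given an estimator, let $a_j$ be $\sqrt n\sum_{l\in J}\widehat\sigma_{jl}/(\beta kE\mu)$, truncated to $[-1,1]$. Applying the error matrix to $1_J/\sqrt k$ gives, on $\mathcal G$,
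$$
\frac{\sqrt n\|\widehat\Sigma-\Sigma_u\|}{\beta kE\mu}\ge\Big\{\frac1k\sum_{j\in J_0}(a_j-b_j)^2\Big\}^{1/2}-o(1).
$$
The average is at least $1-2k^{-1}\sum a_jb_j$. By (\ref{sign}), $Ea_jb_ja_lb_l=o(1)$ for $j\ne l$. So $k^{-1}\sum a_jb_j\to0$ in $L^2$, uniformly over estimators.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Apply the two lemmas with $\tau=\beta^2s/(k\Gamma_\theta)$. The scaled error is at least $(\beta^3-o_P(1))s/\Gamma_\theta$. Take $\beta$ close to $1$ and $\theta$ close to $\gamma$, and use the continuity of $\omega$.
\end{proof}

\begin{cor}\label{sparse}
Under Assumption \ref{a2} with $\gamma<1/2$, the minimax error is at least a constant times $m(\log p/n)^{(1-q)/2}$, even if $F$ is observed.
\end{cor}

\begin{proof}
Let $a=\sqrt{(1/2-\gamma)L}$. Let $\mu=a$ with probability $s/(2ka^q)$ and $\mu=0$ otherwise. The $\chi^2$ distance of $\pm\mu+Z$ from $Z$ is at most $(s/k)^2e^{a^2}=o(1/p)$. Apply Lemma \ref{red} with $\tau=0$ and $\beta=1/2$.
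\end{proof}

\section{The Optimal Rate and Constant}

In this section Assumption \ref{a2} holds with $\gamma>1/2$. In particular $n\ge p^{1+c}$ for some $c>0$.

\subsection{The rule}

Soft-thresholding subtracts from a studentized entry its truncation to $[-t,t]$. We subtract a different function. Fix $\theta\in(1/2,1)$ and let
$$
W(y)=\min\{p^{\theta-1/2}e^{y^2/4},\ p^{\theta/2}\}.
$$
A bounded shift of $y$ changes $W(y)$ by a factor $p^{o(1)}$.

\begin{lem}\label{rule}
There is a smooth odd function $\zeta$, supported in $[-L,L]$ and depending only on $(p,q,\theta)$, such that $g=\zeta*\phi$ satisfies, uniformly on $\mathbb R$ and for each fixed $k\ge0$,
$$
g'(0)=1,\qquad |g(x)|\le(1+o(1))|x|^q/\Gamma_\theta,\qquad g^{(k)}\prec1,\qquad \zeta^{(k)}\prec W .
$$
\end{lem}

\begin{proof}
Take $h$, $H$ and $\omega$ from Proposition \ref{obst} at $\theta$, and the extremal $\Psi$ of (\ref{Cq}). Let $L_1=L-L^{2/3}$ and $L_2=L-2L^{2/3}$. Let $\chi$ be a smooth radial cutoff, equal to one near zero and supported in a disc on which $h=|\im H|\ge c|y|$. Put
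$$
G_0(z)=\chi(z)\,e^{-\sqrt Lz^2}\,\Psi(L_2H(z)).
$$
On this disc the product of the last two factors has modulus at most $CLe^{L_1h-\sqrt L|z|^2}$. Hence $|\bar\partial G_0|\le e^{L_1h-c\sqrt L}$.

The weight $2L_1h$ is subharmonic. By Theorem 4.4.2 of \cite{Hor}, there is $G_1$ with $\bar\partial G_1=\bar\partial G_0$ and
$$
\int|G_1|^2e^{-2L_1h}(1+|z|^2)^{-2}\le\int|\bar\partial G_0|^2e^{-2L_1h}.
$$
After symmetrization, $G_1$ is odd and real on $\mathbb R$. On a disc of radius $1/\{L(1+|z|)\}$ around $z$, the function $L_1h$ varies by $O(1)$. The Cauchy--Pompeiu formula on this disc gives $|G_1|\le(1+|z|)^3e^{L_1h-c\sqrt L}$, with a smaller $c$.

The function $G=e^{-\sqrt Lz^2}(G_0-G_1)$ is entire. Cauchy's estimates on the same discs, together with $L_1h\le L\psi_\theta-L^{2/3}y^2/2$, give
\begin{equation}\label{Gb}
|G^{(k)}(z)|\le L^{C}e^{L\psi_\theta(z)-\sqrt L|z|^2/2}\ \text{ on }\mathbb C,\qquad |G^{(k)}|\le L^C\ \text{ on }\mathbb R,
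\end{equation}
where $C$ depends on $k$. On $\mathbb R$, the term $G_1$ contributes at most $e^{-c\sqrt L}\min(1,|x|)$ to $G$, since it is odd and holomorphic near zero. Also $|H(x)|\le\omega|x|(1+Cx^2)$ on the support of $\chi$. Therefore
$$
|G(x)|\le(1+o(1))(L\omega|x|)^q,\qquad G'(0)=(1+o(1))L\omega/C_q .
$$
So $g_1(\xi)=\sqrt L\,G(\xi/\sqrt L)/G'(0)$ has the three properties required of $g$.

Now put
$$
\zeta_1(y)=Eg_1(y+\ii Z)=\frac1{\sqrt{2\pi}}\int g_1(x+\ii t)\,e^{(x-y+\ii t)^2/2}\,dt .
$$
By (\ref{Gb}) and Cauchy's theorem, the last integral is the same for all real $x$. The mean value property gives $\zeta_1*\phi=g_1$. Taking $x=y/2$, and then $x=y$, yields
$$
|\zeta_1^{(k)}(y)|\le L^Cp^{\theta-1/2}e^{y^2/4},\qquad |\zeta_1^{(k)}(y)|\le L^Cp^{\theta/2}e^{-y^2/(2\sqrt L)} .
$$
Cut $\zeta_1$ off smoothly and symmetrically between $|y|=L/2$ and $|y|=L$. This changes $g_1$ and its derivatives by $O(e^{-cL^{3/2}})$. Rescale to restore $g'(0)=1$.
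\end{proof}

For $q=0$ there is also an elementary choice. Run the proof with $H(z)=\sqrt{2\theta-1}\,z$, $h=|\im H|$, $\chi=1$, $G_1=0$, and only one Gaussian factor. Then $g_1$ is a damped sine and $\kappa$ is replaced by one. This costs at most a factor $2/\sqrt\pi<1.13$ in the error.

\subsection{Estimating residuals}

Let $S=UU'/n$, let $P_\Lambda$ be the projection onto the columns of $\Lambda$, and define
$$
\T(A)=\widehat PA+A\widehat P-\widehat PA\widehat P .
$$
We use the standard sub-Gaussian bounds $\|S-\Sigma_u\|\le C\sqrt{p/n}$ and $\|S-\Sigma_u\|_{\max}\le C\sqrt{L/n}$, which hold w.h.p. The next lemma isolates the term of order $1/p$ in Proposition 3.1 of \cite{Liao}.

\begin{lem}\label{pca}
(i) $\|\widehat P-P_\Lambda\|_{\max}\prec p^{-3/2}$. Hence, w.h.p., $\|\T(A)\|_{\max}\le C\|A\|_\infty/p$ for all symmetric $A$.\\
(ii) $\widehat S=S-\T(\Sigma_u)+R$, where $\operatorname{rank}R\le4K$ and $\|R\|_{\max}\prec(np)^{-1/2}$.\\
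(iii) $\widehat v_{jl}-v_{jl}\prec p^{-1/2}$.
\end{lem}

\begin{proof}
Put $B=UF(F'F)^{-1/2}/\sqrt n$, $G=\Lambda(F'F/n)^{1/2}+B$ and $\widetilde S=S-BB'$. Then $YY'/n=GG'+\widetilde S$ and $0\preceq\widetilde S\preceq S$. By Bernstein's inequality, the entries of $B$ and of $G-\Lambda$ are $\prec n^{-1/2}$.

Let $V$ contain the first $K$ eigenvectors of $YY'/n$, and let the diagonal matrix $D$ contain the eigenvalues, which are of order $p$. The eigenvector equation is $V=GG'VD^{-1}+\widetilde SVD^{-1}$. Thus $V=\Lambda H+V_1$, where $H=G'VD^{-1}$ and
$$
\|H\|\le Cp^{-1/2},\qquad \|V_1\|_{\max}\prec1/p,\qquad \|V_1\|\prec n^{-1/2}.
$$
From $V'V=I$ we get $\|HH'-(\Lambda'\Lambda)^{-1}\|\prec n^{-1/2}/p$. Since $\widehat P=VV'$, (i) follows.

Bernstein's inequality also gives $\|(S-\Sigma_u)\Lambda\|_{\max}\prec\sqrt{p/n}$. So the entries of
$$
(\widetilde S-\Sigma_u)V=(S-\Sigma_u)\Lambda H+(S-\Sigma_u)V_1-BB'V
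$$
are $\prec n^{-1/2}$, and those of $\T(\widetilde S-\Sigma_u)$ are $\prec(np)^{-1/2}$.

Let $Q=I-\widehat P$. The eigenvector equation gives $QG=-Q\widetilde SV(G'V)^{-1}$. Here $V'GG'V\succeq cpI$. The entries of $Q\widetilde SV=\widetilde SV-V(V'\widetilde SV)$ are $\prec p^{-1/2}$, because $\|\Sigma_u\|_\infty\le M$. So $\|QG\|_{\max}\prec1/p$. Since $\widehat S=Q(GG'+\widetilde S)Q$, (ii) holds with
$$
R=QGG'Q-BB'-\T(\widetilde S-\Sigma_u).
$$
Finally, $\widehat u_i-u_i=Q\Lambda f_i-VV'u_i$, where $\|Q\Lambda\|_{\max}\prec n^{-1/2}$ and $V'u_i=H'\Lambda'u_i+V_1'u_i\prec1$. Hence $\|\widehat U-U\|_{\max}\prec p^{-1/2}$. Together with $\|U\|_{\max}\prec1$ and $n^{-1}\sum_iu_{ji}^2u_{li}^2-v_{jl}\prec n^{-1/2}$, this gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(d)]
The matrix $\widetilde S$ is the residual covariance from regressing $Y$ on $F$, and $\|\widetilde S-S\|=\|B\|^2\prec p/n$.
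\end{proof}

We now put back an estimate of $\T(\Sigma_u)$. Let $\check\Sigma$ be $\widehat S$ with its off-diagonal entries soft-thresholded at $L/\sqrt n$, and set
$$
\bar S=\widehat S+\T(\check\Sigma),\qquad \Delta=\sqrt n(\bar S-S).
$$
By Lemma \ref{pca}, $\|\widehat S-\Sigma_u\|_{\max}\le L/\sqrt n$ w.h.p. On this event $|\check\sigma_{jl}-\sigma_{jl}|\le\min(|\sigma_{jl}|,2L/\sqrt n)$ for $j\ne l$, so $\|\check\Sigma-\Sigma_u\|_\infty\prec s/\sqrt n$. Since $\Delta=\sqrt n\{\T(\check\Sigma-\Sigma_u)+R\}$,
\begin{equation}\label{Delta}
\operatorname{rank}\Delta\le6K,\qquad \|\Delta\|_{\max}\prec s/p .
\end{equation}

\subsection{Empirical process}

Define $\widehat\Sigma^\theta$ to have the diagonal of $\bar S$ and the off-diagonal entries
$$
\widehat\sigma^\theta_{jl}=\bar S_{jl}-\sqrt{\widehat v_{jl}/n}\ \zeta\Big(\bar S_{jl}\Big/\sqrt{\widehat v_{jl}/n}\Big).
$$

\begin{prop}\label{risk}
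Let $N=p^\theta+\sqrt{sp^\theta}$. Then $\sqrt n\|\widehat\Sigma^\theta-\Sigma_u\|\le(1+o(1))s/\Gamma_\theta+e$, where $e\prec N+s^2/p$.
\end{prop}

The proof uses two Efron--Stein inequalities. Let a superscript $(i)$ indicate that $u_i$ is replaced by an independent copy $\widetilde u_i$. For a real function $T$ of $U$ and $r\ge2$, Theorem 2 of \cite{BBLM} gives
\begin{equation}\label{ES1}
E(T-ET)_+^r\le(3r)^{r/2}E\Big(\sum_iE[(T-T^{(i)})_+^2\mid U]\Big)^{r/2}.
\end{equation}
For a bounded symmetric matrix function $A$ of $U$ and an integer $r\ge1$, Theorem 4.2 of \cite{PMT} gives
\begin{equation}\label{ES2}
E\operatorname{tr}(A-EA)^{2r}\le(2r)^rE\operatorname{tr}\Big(\sum_iE[(A-A^{(i)})^2\mid U]\Big)^r .
\end{equation}

\begin{proof}
Write $x_{jl}=\sqrt nS_{jl}$, $\mu_{jl}=\sqrt n\sigma_{jl}$, $d_{jl}=\sqrt{v_{jl}}$ and $W_{jl}=W(x_{jl}/d_{jl})$. Let $\zeta_{jl}(x)=d_{jl}\zeta(x/d_{jl})$, and define $g_{jl}$ in the same way. All row sums below are over $l\ne j$, and matrices formed from $\zeta_{jl}$ or $g_{jl}$ have zero diagonal.

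\emph{Step 1: the size of a row.} We claim that
\begin{equation}\label{row}
\sum_lW_{jl}^2\prec N^2,\qquad\text{and hence}\qquad\sum_lW_{jl}\prec\sqrt p\,N .
\end{equation}
At most $s$ indices have $|\mu_{jl}|>1$, and they contribute at most $sp^\theta$ to the first sum. Let $z_{jl}=(x_{jl}-\mu_{jl})/d_{jl}$, which has variance at most one. For $0\le y\le2\sqrt L$, put $T_y=\{\sum_l(|z_{jl}|-y)_+^2\}^{1/2}$. Bernstein's inequality gives $ET_y^2\prec pe^{-y^2/2}$.

The function $T_y$ is convex and $1$-Lipschitz in $(z_{jl})_l$. So there is a vector $a$, depending only on $U$, with $|a|\le\sqrt M$ and
$$
T_y-T_y^{(i)}\le n^{-1/2}(u_{ji}\,a'u_i-\widetilde u_{ji}\,a'\widetilde u_i).
$$
The sum in (\ref{ES1}) is therefore at most $C(\|U\|_{\max}^2\|S\|+1)$. It follows that
$$
\#\{l:|z_{jl}|>y+1\}\le T_y^2\prec1+pe^{-y^2/2}.
$$
Summing over integer $y$ shows that the indices with $|\mu_{jl}|\le1$ contribute $\prec p^{2\theta}$. This proves (\ref{row}).

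\emph{Step 2: the self-normalizer.} The derivative of $d\,\zeta(x/d)$ in $d$ is $\zeta(x/d)-(x/d)\zeta'(x/d)$, and it vanishes unless $|x/d|\le L$. By Lemma \ref{pca}(iii), replacing $\widehat v_{jl}$ by $v_{jl}$ changes $\sqrt n\widehat\sigma^\theta_{jl}$ by $\prec p^{-1/2}W_{jl}$. By (\ref{row}), the change in spectral norm is $\prec N$. Since $\sqrt n\|S-\Sigma_u\|\prec N$ as well, it remains to bound the norm of
\begin{equation}\label{target}
\big(\zeta_{jl}(x_{jl}+\Delta_{jl})\big)-\Delta .
\end{equation}

\emph{Step 3: fluctuations.} For fixed $k$, let $A_k=\big(\zeta_{jl}^{(k)}(x_{jl})-g_{jl}^{(k)}(\mu_{jl})\big)$. We show that $\|A_k\|\prec N$, beginning with the mean.

If $|\mu_{jl}|>L^2$, the entry of $EA_k$ is smaller than any power of $1/p$, because of the support of $\zeta$. Otherwise $z_{jl}$ has variance $1-O(L^4/n)$. For sums of i.i.d.\ sub-exponential variables, Cram\'er's theorem gives relative error $O((1+|y|^3)/\sqrt n)$ in both normal tails for $|y|\le n^{1/6}$ \citep[Chapter VIII]{Petrov}. So, for all $y$,
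$$
P(z_{jl}\le y)-\Phi(y)\prec n^{-1/2}e^{-y^2/2}+p^{-10}.
$$
By integration by parts, the entry of $EA_k$ is $\prec n^{-1/2}p^{\theta-1/2}$ if $|\mu_{jl}|\le1$, and $\prec n^{-1/2}p^{\theta/2}$ in all cases. Since $p\le n$ and $s\le\sqrt n$, we get $\|EA_k\|_\infty\prec N$.

Next let $B=(\zeta_{jl}^{(k+1)}(x_{jl}))$. By Taylor's formula,
$$
A_k-A_k^{(i)}=n^{-1/2}B\circ(u_iu_i'-\widetilde u_i\widetilde u_i')+R_i .
$$
The entries of $R_i$ are $\prec W_{jl}/n$, so $\|R_i\|\prec\sqrt pN/n$. For any vector $u$, we have $(B\circ uu')^2\preceq(\max_ju_j^2)\,B^2\circ uu'$. Also, Schur's inequality gives $\|B^2\circ A\|\le\max_j(B^2)_{jj}\|A\|$. Hence the matrix sum in (\ref{ES2}) has norm
$$
\prec\|B^2\circ(S+\Sigma_u)\|+pN^2/n\prec N^2 .
$$
Exceptional events are negligible in all these expectations, because $\|A_k\|\le p^2$ always. Applying (\ref{ES2}) with arbitrarily large fixed $r$ gives $\|A_k-EA_k\|\prec N$.

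\emph{Step 4: the effect of the factors.} Choose rows of $\Delta$ that form a basis of maximal volume for its row space. By Cramer's rule, $\Delta$ is a sum of at most $6K$ matrices $ab'$ with $\|a\|_{\max}\le1$ and $\|b\|_{\max}\le\|\Delta\|_{\max}$. So $\|\Delta\circ A\|\le6K\|\Delta\|_{\max}\|A\|$ for every $A$. By Taylor's formula and (\ref{Delta}),
$$
\big(\zeta_{jl}(x_{jl}+\Delta_{jl})-g_{jl}(\mu_{jl}+\Delta_{jl})\big)=\sum_{k<k_0}\frac{\Delta^{\circ k}\circ A_k}{k!}+R',\qquad\|R'\|\prec p^2(s/p)^{k_0}.
$$
For a large fixed $k_0$, the right side has norm $\prec N$.

The function $g_{jl}'$ is even and equals one at zero, so $g_{jl}'(x)-1\prec\min(1,x^2)$. Hence
$$
g_{jl}(\mu_{jl}+\Delta_{jl})-\Delta_{jl}-g_{jl}(\mu_{jl})\prec\frac sp\Big\{\min(1,\mu_{jl}^2)+\frac{s^2}{p^2}\Big\},
$$
and the row sums of these terms are $\prec s^2/p$. The diagonal of $\Delta$ is negligible. Thus (\ref{target}) equals $(g_{jl}(\mu_{jl}))$ up to a matrix of norm $\prec N+s^2/p$.

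Finally, $|g_{jl}(\mu_{jl})|\le(1+o(1))|\mu_{jl}|^q/\Gamma_\theta$. Indeed, $d_{jl}\le1+o(1)$ when $|\mu_{jl}|\le L^2$, and $g_{jl}(\mu_{jl})$ is negligible otherwise. Summing over a row gives $(1+o(1))s/\Gamma_\theta$.
\end{proof}

\subsection{Choosing the rule}\label{s44}

Fix $\delta>0$ and consider the grid of points $1/2+k\delta$ in $(1/2,1)$. Let $\widehat\theta$ be the smallest grid point $\theta$ such that
$$
\sqrt n\,\|\widehat\Sigma^\theta-\widehat\Sigma^{\theta'}\|\le p^{\theta'+\delta/2}\quad\text{for all grid points }\theta'>\theta .
$$
The final estimator is $\widehat\Sigma=\widehat\Sigma^{\widehat\theta}$.

\begin{proof}[Proof of Theorem \ref{main}(b)]
Take $2\delta<\gamma-1/2$. By Proposition \ref{risk}, the scaled error of $\widehat\Sigma^\theta$ is w.h.p.\ at most $(1+o(1))s/\Gamma_\theta$ if $\theta<\gamma$, and it is $\prec p^\theta$ if $\theta\ge\gamma$. Let $\theta^*$ be the largest grid point strictly below $\gamma$. It passes the test w.h.p., so $\widehat\theta\le\theta^*$.

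If $\widehat\theta<\theta^*-\delta$, the test gives
$$
\sqrt n\|\widehat\Sigma-\widehat\Sigma^{\theta^*-\delta}\|\le p^{\theta^*-\delta/2}=o(s/\Gamma_\gamma).
$$
So in every case the scaled error is at most $(1+o(1))s/\Gamma_{\gamma-2\delta}$. Since $\omega$ is continuous, this is below $(1+\epsilon)\sqrt n\,\mathcal R$ for small $\delta$.
\end{proof}

\subsection{Choosing the threshold}

A large threshold removes small covariances. A small threshold lets through the distortion $\T(\Sigma_u)$ caused by the principal components. We show that no threshold avoids both.

\begin{proof}[Proof of Theorem \ref{main}(c)]
Let $t_0=\sqrt{\log(n/s^2)}$, which is of order $\sqrt L$. Fix a small $\eta>0$ and put $\mu=(1-2\eta)t_0$. Let the columns of $\Lambda$ be the indicators of a partition into $K$ groups of nearly equal size. Let $\Sigma_u$ be the identity, except that its off-diagonal entries equal $\mu/\sqrt n$ on one block $J_0$ of size $\lfloor s/\mu^q\rfloor$. Take Gaussian data and write $x_{jl}=\sqrt nS_{jl}$. The diagonal errors are $O(\sqrt{L/n})$ w.h.p.\ and can be ignored.

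Suppose first that $t\ge(1-\eta)t_0$. By Lemma \ref{pca}, w.h.p.,
$$
\sqrt n|\widehat\sigma_{jl}(t)|\le(|x_{jl}-\mu|-\eta t_0/2)_+\quad\text{for all }j\ne l\text{ in }J_0 .
$$
The right side does not depend on $t$, and its mean tends to zero. The quadratic form at $1_{J_0}$ therefore gives $\sqrt n\|\widehat\Sigma(t)-\Sigma_u\|\ge(1-o_P(1))s\mu^{1-q}$, uniformly over such $t$.

Now suppose that $t\le(1-\eta)t_0$. Let $J$ be the first group with $J_0$ removed, and let $d=\sqrt n/(2p)$, which exceeds $p^{-1/2+c}$ for some $c>0$. Since $\|\Sigma_u-I\|\to0$, Lemma \ref{pca}(i) gives $\T(\Sigma_u)_{jl}=(K+o(1))/p$ for $j,l\in J$. Soft-thresholding is monotone. So Lemma \ref{pca}(ii) and (iii) give, w.h.p.\ for all $j\ne l$ in $J$,
$$
\sqrt n\,\widehat\sigma_{jl}(t)\le\int_t^LI_{jl}(y)\,dy,\qquad I_{jl}(y)=1\{x_{jl}-d>y\}-1\{x_{jl}-d<-y\}.
$$
Given row $U_j$, the variable $x_{jl}$ is $N(0,|U_j|^2/n)$. Thus $E(I_{jl}(y)\mid U_j)=-P(|x_{jl}-y|<d\mid U_j)$, which is $O(d)$ in $L^2$. Terms with disjoint indices are independent, and terms sharing one index have covariance $O(d^2)$. So $\sum_{j\ne l}I_{jl}(y)$ has standard deviation at most $C(p+p^{3/2}d)$. Moreover,
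$$
-\int_t^LEI_{jl}(y)\,dy\ge d\,P(t<x_{jl}<L-d)\ge d\,p^{-o(1)}(s/\sqrt n)^{(1-\eta)^2}.
$$
Integrate the absolute deviations over $y\in[0,L]$ and use the quadratic form at $1_J$. Uniformly over such $t$,
$$
\sqrt n\|\widehat\Sigma(t)-\Sigma_u\|\ge p^{-o(1)}\sqrt n\,(s/\sqrt n)^{(1-\eta)^2}-O_P(L+L\sqrt p\,d).
$$
The first term exceeds $sp^{c}$ for some $c>0$, and the second is $o_P(s)$. Taking $\eta$ small completes the proof.
\end{proof}

\section{Conclusion}

In the range $n=o(p^2\log p)$, the role of pervasive latent factors changes at effective sparsity $\sqrt p$. Below this level, observing the factors would not improve on the rate of the plug-in threshold. Above it, the minimax error is $C_q\,m\{\kappa(\gamma)n\log(s^2/p)\}^{-(1-q)/2}$. This is larger than the error with observed factors by a power of $p$, and smaller than that of the best soft threshold by a factor of order $(\log p)^{1-q}$. The results are asymptotic and take $K$ as known. They do not cover the critical case $\gamma=1/2$ or serially dependent data.

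\end{document}
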